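# Causal Identification from Imperfect or Disturbing Observations in the Presence of Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observing a variable may reveal its value only partly and may also change it. Friend, Kissinger, Spekkens, and Wolfe proved that a strictly positive Markovian causal model is nevertheless identifiable if the instruments used to observe it are *marginally informationally complete*. They asked how much of the theory of causal identification survives for such instruments. We study this question on arbitrary directed acyclic graphs with latent variables, assuming known instruments, finite alphabets, and strictly positive mechanisms. The main result is a necessary and sufficient graphical criterion, decidable in polynomial time, for an interventional distribution $P(Y\mid do(X))$ to be identifiable from every marginally informationally complete choice of instruments. The criterion covers all Markovian graphs and many confounded ones. It also shows that back-door and front-door identification can fail under arbitrarily rare disturbances. For the entire model, we then prove that such failures are exceptional. On exactly those graphs whose models are identifiable from perfect passive observation, every choice of instruments satisfying a weaker completeness condition identifies all models outside a set of measure zero.

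**Keywords:** causal identification; instruments; latent variables; combs; acyclic directed mixed graphs; generic identifiability

## 1. Introduction

In a causal identification problem, a graph and some data are used to predict the result of an intervention. When the data come from perfect passive observation, the problem has a complete solution even if some variables are latent [1–4]. Friend, Kissinger, Spekkens, and Wolfe [5] allow the data to come from *instruments*, which may report a variable noisily and may alter it before it influences other variables. Their main theorem states that strictly positive Markovian models, which have no latent variables, are identifiable whenever the instruments at each vertex are marginally informationally complete. Their discussion asks how much of the established theory remains valid for this class of instruments.

We extend their theorem to all graphs with latent variables, keeping their assumptions of known instruments, finite alphabets, and strictly positive mechanisms. Theorem 1 determines exactly which distributions $P(Y\mid do(X))$ are identifiable for all alphabets and all marginally informationally complete instruments. The answer is that certain confounded sets of vertices must be *shielded*, a condition that can be tested by finding disjoint paths. When it fails, there is a counterexample whose observed variables have at most four values and are disturbed as rarely as we please. For graphs in which every district is shielded, Corollary 1 gives the exact condition on the instruments for identifying the entire model. Theorem 2 treats the entire model for almost all parameter values, and shows that the graphical condition is then the same as for perfect passive observation.

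The framework of [5] builds on the categorical treatment of identification in [6] and on a three-vertex result for a narrower class of instruments in [7]. Friend and Kissinger [8] give sufficient conditions, including a front-door criterion, for identification from projective measurements in confounded scenarios. Known measurement errors that leave the variables undisturbed can be removed by matrix inversion [9]. Ansanelli, Wolfe, and Spekkens [10] study which graphs, as opposed to which effects, various probing schemes can distinguish. Our positive results use the district factorization of Tian and Pearl [2] and the argument of [5]. Our counterexamples use parity constructions in the spirit of [3], together with a new family of instruments that compose like complex numbers. All processes are matrices, and we calculate with their entries.

## 2. Combs, Latent Variables, and Causal Identification

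### 2.1. Models and Their Combs

Let $G$ be a directed acyclic graph with observed vertices $V$ and latent vertices $U$. A *model* gives each vertex $v$ a finite alphabet and a stochastic matrix $K_v$, its *mechanism*, specifying the distribution of $v$ given its parents. Throughout, all entries of all mechanisms are strictly positive.

Each observed vertex is a *locus*, at which a value $x_v$ arrives and a possibly different value $z_v$ leaves. Mechanisms read the leaving values of their observed parents. The *comb* of the model, called its semantic causal structure in [5], is

$$
W(x_V\mid z_V)=\sum_{x_U}\ \prod_{v\in V\cup U}K_v\big(x_v\mid z_{\text{observed parents of }v},\ x_{\text{latent parents of }v}\big).
$$

It determines the response to every intervention at the loci. For $T\subseteq V$, let $W_T$ be the result of summing $W$ over $x_{V\setminus T}$.

### 2.2. Districts

For $T\subseteq V$, let $U(T)$ consist of the latent vertices having a directed path into $T$ on which only the last vertex is observed. The *latent projection* $H$ of $G$ [11] is a mixed graph on $V$. It has an edge $a\to b$ if $a$ is a parent in $G$ of $b$ or of a vertex in $U(\{b\})$. It has an edge $a\leftrightarrow b$ if $a\ne b$ and $U(\{a\})\cap U(\{b\})\neq\emptyset$. Every acyclic directed mixed graph arises in this way.

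From now on, graphical terms refer to $H$, and directed paths may have length zero. We fix a topological order $<$. The set $\mathrm{pa}(T)$ of parents of members of $T$ may intersect $T$, and we call $T$ *ancestral* if $\mathrm{pa}(T)\subseteq T$. The *districts of $T$* are the connected components of $T$ under the bidirected edges that lie inside $T$.

The following is the factorization of [2], written for combs.

**Proposition 1.** *For every model and every $T\subseteq V$:*

1. *$W_T$ depends on $z$ only through $z_{\mathrm{pa}(T)}$.*
2. *If $T'$ is disjoint from $T$ and no bidirected edge joins the two sets, then $W_{T\cup T'}=W_TW_{T'}$.*
3. *If $v\in T$ has no child in $T$ and $\nu$ is a stochastic matrix, then $\sum_{x_v,z_v}\nu(z_v\mid x_v)W_T=W_{T\setminus\{v\}}$.*

**Proof.** Sum out $x_{V\setminus T}$, and then the latent variables outside $U(T)$ in reverse topological order of $G$. This leaves $W_T=\sum_{x_{U(T)}}\prod_{v\in T\cup U(T)}K_v$, which proves part 1. Part 2 follows because $U(T)$ and $U(T')$ are disjoint. In part 3, $W_T$ does not depend on $z_v$, so the sum over $z_v$ removes $\nu$. ∎

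For disjoint $X,Y\subseteq V$ with $Y\neq\emptyset$, the distribution $P(Y\mid do(X))$ results from fixing $z_X$ and letting every other locus pass its value unchanged. Define

$$
A=\{v\in V: \text{some directed path from } v \text{ to } Y \text{ avoids } X\}.
$$

We have $\mathrm{pa}(A)\subseteq A\cup X$. Summing out $x_X$ and removing the vertices outside $A\cup X$ in reverse order by Proposition 1(3) therefore gives

$$
P(x_Y\mid do(z_X))=\sum_{x_{A\setminus Y}}W_A(x_A\mid z_X,\ z_A=x_A). \tag{1}
$$

It is convenient to build examples on a larger graph $G^+$. To form it, add to $G$ every directed edge of $H$ and, for each edge $a\leftrightarrow b$, a new latent root with children $a$ and $b$. The next proposition adapts a familiar reduction [10,12] to strictly positive mechanisms.

**Proposition 2.** *The comb of any model on $G^+$ is also the comb of a model on $G$.*

**Proof.** Generate the variable belonging to $a\leftrightarrow b$ as an independent extra component of some vertex in $U(\{a\})\cap U(\{b\})$. Each added input of an observed vertex can now be reached from its source by a directed path in $G$ with latent interior.

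For each such input, give every interior vertex of its path a separate extra component. This component copies the preceding one, except that with probability $\varepsilon$ it is independently replaced by a uniform value. The latent mechanisms remain strictly positive.

Each observed vertex $b$ now receives its added inputs through a channel $\Gamma_b$, and these channels act independently. As $\varepsilon\to0$, each $\Gamma_b$ tends to the identity. Replace $K_b$ by $K_b\Gamma_b^{-1}$, with $\Gamma_b^{-1}$ acting on the added inputs. The columns of this matrix sum to one, and its entries are positive for small $\varepsilon$. Summing over the copies restores $K_b$. ∎

### 2.3. Instruments and Identifiability

An *instrument* at $v$ is a finite family of nonnegative matrices $\phi(z_v\mid x_v)$, its *branches*, whose sum is stochastic. *Perfect passive observation* has one branch for each value; that branch requires both $x_v$ and $z_v$ to equal the value.

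Each locus has a known nonempty set of accessible instruments. Let $\Phi_v$ be the set of all their branches, and let $\nu_v$ be the sum of the branches of one of them. The *accessible probabilities* are

$$
\langle\phi,W\rangle=\sum_{x,z}W(x\mid z)\prod_{v\in V}\phi_v(z_v\mid x_v),\qquad \phi_v\in\Phi_v .
$$

If $T$ is ancestral, they determine the analogous numbers $\langle\phi_T,W_T\rangle$. To see this, put $\nu_v$ at each locus outside $T$ and apply Proposition 1(3) in reverse order.

Write $d\phi$ for the *effect* $x\mapsto\sum_z\phi(z\mid x)$. A family of vectors *spans* if it spans all real functions on the relevant alphabet.

**Definition 1** ([5], Definitions 8 and 9). *The accessible set at $v$ is marginally informationally complete if both of the following hold:*

- *(M1) The effects $d\phi$, $\phi\in\Phi_v$, span.*
- *(M2) For every distribution $\rho$ with full support, the states $\phi\rho$, $\phi\in\Phi_v$, span.*

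*We write (M2′) for the weaker condition obtained by replacing "every" with "some" in (M2).*

**Definition 2.** *Fix the observed alphabets and the accessible sets. A quantity is identifiable at a model if it has the same value in all models on $G$ with the same accessible probabilities, whatever their latent alphabets. It is identifiable if this holds at every model. It is universally identifiable if it is identifiable for all observed alphabets and all marginally informationally complete accessible sets.*

## 3. Tomography and Examples of Causal Inference

We first recall the Markovian case. The following is Theorem 1 of [5], with the observation that (M2) is unnecessary at the last locus. We include a short proof because we need this form.

**Proposition 3.** *Consider combs $\prod_{j=1}^nM_j(x_j\mid z_{<j})$ with strictly positive stochastic factors. If (M1) holds at every locus and (M2) holds at loci $1,\dots,n-1$, then the accessible probabilities determine $M_1,\dots,M_n$.*

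**Proof.** Define

$$
\sigma^j_\phi(z_{\le j})=\prod_{i\le j}\big(\phi_iM_i(\cdot\mid z_{<i})\big)(z_i).
$$

We show by induction that these functions span for $j<n$, the case $j=0$ being trivial. Suppose that $h$ is orthogonal to all of them. For each $\phi_j$, the function

$$
z_{<j}\mapsto\sum_{z_j}h(z_{\le j})\big(\phi_jM_j(\cdot\mid z_{<j})\big)(z_j)
$$

is orthogonal to all $\sigma^{j-1}_\phi$, so it vanishes. Each $M_j(\cdot\mid z_{<j})$ has full support, so (M2) gives $h=0$.

Once $M_1,\dots,M_{j-1}$ are determined, so are the $\sigma_\phi^{j-1}$. The accessible probabilities on the first $j$ loci pair $M_j$ with the functions $\sigma^{j-1}_\phi\otimes d\phi_j$. These span, so they determine $M_j$. ∎

With latent variables, the same induction breaks down. Condition (M2) concerns one variable, and it need not survive the probing of two correlated variables.

To exhibit this, let binary variables take values $\pm1$. Fix $0<\lambda<1$, and put $\mu=\lambda/2$, $\alpha=(1-\lambda)/2$, and $f_i=\mu^{i-1}/2$. For $i\geq1$, let $\mathcal T_i$ be the instrument with branches

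$$
\phi_i^\pm(z\mid x)=\tfrac14\Big(1+\lambda zx\pm\alpha\,(x-\lambda f_i^2z)\Big). \tag{2}
$$

These are nonnegative because $\alpha(1+\lambda f_i^2)<1-\lambda$. Their sum flips the variable with probability $(1-\lambda)/2$, which is arbitrarily small for $\lambda$ near $1$.

A *chain of length $k$* acts on a bit in $k$ steps. At step $i$, the bit passes through the mechanism $K(x\mid z)=\frac12(1+xz/2)$ and then through a locus probed by $\mathcal T_i$. A chain of length zero does nothing.

**Proposition 4.** *The effects of $\mathcal T_i$ span, and $\phi_i^+\rho,\phi_i^-\rho$ span for every nonzero vector $\rho$.*

*Furthermore, feed the same uniform bit $u$ to two chains of lengths $k$ and $l$. For a fixed list of branches, let $\sigma(\xi,\eta)$ be the probability that these branches occur and that the chains output $\xi$ and $\eta$. Then*

$$
\sum_{\xi,\eta}\sigma(\xi,\eta)\,(\xi\eta-\mu^{k+l})=0,\qquad \sum_{\xi,\eta}\sigma(\xi,\eta)\,(\mu^k\eta+\mu^l\xi)=0. \tag{3}
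$$

**Proof.** Represent $\rho$ by the coordinates $\big(\sum_x\rho(x),\sum_xx\rho(x)\big)$. Put

$$
\Delta_f=\begin{pmatrix}1&0\\0&f\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

In these coordinates $K=\Delta_{1/2}$, and

$$
\phi_i^\pm=\frac12\begin{pmatrix}1&\pm\alpha\\ \mp\alpha\lambda f_i^2&\lambda\end{pmatrix}=\frac12\,\Delta_{\lambda f_i}(I\pm\alpha f_iJ)\,\Delta_{f_i}^{-1}.
$$

The effects are $(1\pm\alpha x)/2$, which span. The states span because $y$ and $Jy$ are linearly independent for every nonzero real vector $y$.

Step $i$ of a chain has matrix

$$
\phi_i^\pm K=\tfrac12\,\Delta_{\mu^i}(I\pm\alpha f_iJ)\,\Delta_{\mu^{i-1}}^{-1}.
$$

The span of $I$ and $J$ is closed under products and transposes. The two chains therefore have matrices $\Delta_{\mu^k}C$ and $\Delta_{\mu^l}C'$, with $C,C'$ in this span. The moments $\mathbb E[u^iu^j]$, for $i,j\in\{0,1\}$, form the identity matrix. Hence the moments $\sum\sigma(\xi,\eta)\xi^i\eta^j$ form

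$$
\Delta_{\mu^k}\,CC'^{\mathsf T}\Delta_{\mu^l}=\begin{pmatrix}p&\mu^lq\\-\mu^kq&\mu^{k+l}p\end{pmatrix}
$$

for some real $p,q$. Both identities follow. ∎

**Example 1.** Consider the front-door graph $a\to b\to c$, $a\leftrightarrow c$, with binary variables and a uniform latent bit $u$. For $\tau=\pm1$, set

$$
K_a=\tfrac12\big(1+\tfrac12x_au\big),\qquad K_b=\tfrac12\big(1+\tfrac12x_bz_a\big),\qquad K_c=\tfrac12\big(1+\tfrac\tau2x_c(z_b+\mu^2u)\big).
$$

Probe $a$ with $\mathcal T_1$, probe $b$ with $\mathcal T_2$, and observe $c$ passively. Each of these instruments is marginally informationally complete. By the second identity in (3), with $k=0$ and $l=2$, the accessible probabilities do not depend on $\tau$. However,

$$
\mathbb E[x_c\mid do(z_a)]=\tau z_a/4,\qquad \mathbb E[x_c\mid do(z_b)]=\tau z_b/2 .
$$

Under perfect passive observation, the first effect is identified by the front-door formula and the second by back-door adjustment for $a$. Here the data determine the sign of neither.

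To transfer this phenomenon to general graphs, we need to carry a correlation along a bidirected path. A dot denotes the inner product on $\mathbb R^2$.

**Proposition 5.** *Let $r\geq1$, fix $w_0,w_r\in\mathbb R^2$, and let $w_1,\dots,w_{r-1}$ be independent and uniform on $\{\pm1\}^2$. For real numbers $p_i,q_i$,*

$$
\mathbb E\prod_{i=1}^r\big(p_i+q_i\,w_{i-1}\cdot w_i\big)=\prod_{i=1}^rp_i+(w_0\cdot w_r)\prod_{i=1}^rq_i .
$$

**Proof.** Expand the product. A term using both a $p$ and a $q$ uses them at some adjacent pair of positions. It is then linear in one random $w_i$ and has mean zero. The term using only $q$'s is evaluated by applying $\mathbb E[w_iw_i^{\mathsf T}]=I$ repeatedly. ∎

## 4. Shielded Districts and Identification

**Definition 3.** *Let $S\subseteq V$ be connected by the bidirected edges inside it, and let $N$ be the set of vertices having a directed path to $\mathrm{pa}(S)$. The set $S$ is shielded if both of the following hold:*

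- *(i) No bidirected edge joins a vertex of $S$ to a vertex of $N$.*
- *(ii) There is no edge $a\leftrightarrow b$ with two vertex-disjoint directed paths to $\mathrm{pa}(S)$, one from $a$ and one from $b$.*

The paths in this definition are taken in all of $H$. Condition (i) is a reachability test, and (ii) requires one maximum-flow computation per bidirected edge. Both can be checked in polynomial time.

**Theorem 1.** *Let $G$ be a directed acyclic graph with any set of latent vertices. Let $X,Y\subseteq V$ be disjoint, with $Y\ne\emptyset$, and define $A$ as in Section 2.2. For strictly positive models on finite alphabets, the following are equivalent:*

- *(a) $P(Y\mid do(X))$ is universally identifiable.*
- *(b) $W_A$ is universally identifiable.*
- *(c) Every district of $A$ is shielded.*

*If (c) fails, then for every $\varepsilon>0$ there is a counterexample to (a) with at most four values per observed variable and one instrument per locus. Each instrument changes any arriving value with probability at most $\varepsilon$.*

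Taking $X=\emptyset$ and $Y=V$ shows that the entire comb is universally identifiable exactly when every district of $V$ is shielded. If there are no bidirected edges, this is automatic, and we recover the theorem of [5]. Before the proof, we illustrate the criterion on confounded graphs.

**Example 2.** In $a\to b\leftrightarrow c\leftarrow e$, every district is shielded, so the entire comb is universally identifiable.

In $a\to b\to c$ with $a\leftrightarrow b$, the set $\{c\}$ is shielded, because both paths from the confounded pair pass through $b$. Thus $P(c\mid do(b))$ is universally identifiable, although the comb is not.

**Example 3.** Consider $b\leftrightarrow c$, $b\to e$, $c\to e$, $c\to g$. This is the graph that [5], Proposition 3, shows to be identifiable from perfect passive observation. The set $\{g\}$ is shielded, but $\{e\}$ violates (ii). Hence $P(g\mid do(c))$ is universally identifiable and $P(e\mid do(b,c))$ is not, even though no bidirected edge touches $e$.

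**Proof of Theorem 1.** Equation (1) shows that (b) implies (a).

***Condition (c) implies (b).*** By Proposition 1(2), it suffices to identify $W_S$ for a shielded set $S$. We will reduce this task to Proposition 3.

The sets $S$ and $N$ are disjoint. If $|S|=1$, this follows from acyclicity. Otherwise it follows from (i), since each vertex of $S$ has a bidirected neighbor in $S$. Both $N$ and $N\cup S$ are ancestral.

For $c,v\in N$, say that $c$ *dominates* $v$ if $c$ lies on every directed path from $v$ to $\mathrm{pa}(S)$. This is the dominator relation of flow graphs [13], and it is reflexive and transitive. Let $\gamma(v)$ be the last vertex in the topological order that dominates $v$. We claim that

$$
c\text{ dominates }v\quad\Longrightarrow\quad\gamma(v)=\gamma(c). \tag{4}
$$

Transitivity gives $\gamma(v)\ge\gamma(c)\ge c$. Now follow a directed path from $v$ to $c$ by any directed path from $c$ to $\mathrm{pa}(S)$. The combined path contains $\gamma(v)$, and it does so in its second part because $\gamma(v)\ge c$. Thus $\gamma(v)$ dominates $c$, so $\gamma(v)\le\gamma(c)$. This proves (4).

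Let $R=\gamma(N)$. By (4), $\gamma(c)=c$ for $c\in R$. The blocks $B_c=\gamma^{-1}(c)$, $c\in R$, partition $N$, and $c$ is the last vertex of $B_c$. They have three properties.

1. *The set $\mathrm{pa}(S)$ is contained in $R$.* A vertex of $\mathrm{pa}(S)$ has a path of length zero to that set, so only the vertex itself dominates it.
2. *If $v\to w$ lies in $N$ and $v\notin R$, then $v$ and $w$ are in the same block.* Here $\gamma(v)\ne v$, so $\gamma(v)$ dominates $w$, and (4) applies.
3. *If $a\leftrightarrow b$ lies in $N$, then $a$ and $b$ are in the same block.* Menger's theorem [14] says that the maximum number of vertex-disjoint directed paths between two sets equals the minimum number of vertices meeting all such paths. By (ii), a single vertex therefore dominates both $a$ and $b$. Again (4) applies.

Condition (i), property 3, and Proposition 1(2) give

$$
W_{N\cup S}=W_S\prod_{c\in R}W_{B_c}.
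$$

By property 1, $W_S$ depends on $z$ only through $z_R$. By property 2, $W_{B_c}$ depends on $z$ only through $B_c\setminus\{c\}$ and the members of $R$ preceding $c$.

Put $\nu_v$ at every locus $v\in N\setminus R$. The sums over these loci separate by blocks, giving

$$
M_c(x_c\mid z_{R\cap\{v<c\}})=\sum_{(x_v,z_v):\,v\in B_c\setminus\{c\}}W_{B_c}\prod_{v\in B_c\setminus\{c\}}\nu_v(z_v\mid x_v).
$$

This matrix is strictly positive. It is also stochastic, as one sees by summing over $x_c$ and applying Proposition 1(3) in reverse order.

The accessible probabilities thus determine those of the Markovian comb $W_S\prod_{c\in R}M_c$, in which $S$ is a single last locus. Condition (M1) holds at that locus because tensor products of spanning families span. Every model on $G$ has this reduction, whatever its latent alphabets. Proposition 3 therefore determines $W_S$.

***Condition (a) implies (c).*** Let $S$ be a district of $A$ that is not shielded. We construct two models on $G^+$, indexed by $\tau=\pm1$. Proposition 2 then transfers them to $G$.

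*The paths.* Choose vertex-disjoint directed paths $a_1\to\dots\to a_k$ and $b_1\to\dots\to b_l$ as follows.

- If (ii) fails, take the paths it provides, so that $k,l\ge1$ and $a_1\leftrightarrow b_1$. Let $s\in S$ be a child of $a_k$.
- Otherwise (i) fails. Take $k=0$, an edge $s\leftrightarrow b_1$ with $s\in S$, and a directed path from $b_1$ to $b_l\in\mathrm{pa}(S)$.

In either case, place a uniform latent bit $u$ on the indicated bidirected edge. Let $t\in S$ be a child of $b_l$. Choose a path $s=v_1\leftrightarrow\dots\leftrightarrow v_r=t$ inside $S$, allowing $r=1$, and call its vertex set $Q$. Finally, choose a child $n(v)\in A$ of each $v\in A\setminus Y$; such a child exists by the definition of $A$.

*The models.* Each observed vertex carries a *main bit*, with arriving and leaving values $x_v,z_v$. Each $a_i$ and $b_i$ also carries a *chain bit*. The two bits of a vertex are generated independently given its inputs. Using separate bits allows the directed paths to overlap $Q$, $X$, and the routes defined by $n$.

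The chain bits have the mechanisms of the two chains in Proposition 4, fed by $u$. Let $\xi$ be the leaving chain bit of $a_k$, with $\xi=u$ if $k=0$. Let $\eta$ be the leaving chain bit of $b_l$. The mechanism of $s$ can read $\xi$, and that of $t$ can read $\eta$.

Put $\theta=\mu^{k+l}$ and

$$
w_0=(\xi,1),\qquad w_r=\tau(\eta,-\theta),\qquad e_v=x_v\prod_{y:\,n(y)=v}z_y\quad(v\in A).
$$

For $1\le i<r$, place an independent uniform $w_i\in\{\pm1\}^2$ on the edge $v_i\leftrightarrow v_{i+1}$. If that edge also carries $u$, its latent variable has both components. All other latent variables are ignored. The main bit of $v$ has mechanism

$$
\begin{cases}
\frac12, & v\notin A,\\[2pt]
\frac12\big(1+\frac12e_v\big), & v\in A\setminus Q,\\[2pt]
\frac12\big(1+\frac14e_{v_i}\,w_{i-1}\cdot w_i\big), & v=v_i\in Q.
\end{cases}
$$

These mechanisms are strictly positive and stochastic, and they read only parents in $G^+$. By Proposition 5, averaging their product over $w_1,\dots,w_{r-1}$ gives

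$$
2^{-|V|}\prod_{v\in A\setminus Q}\big(1+\tfrac12e_v\big)\ \Big(1+\tau\,4^{-r}(\xi\eta-\theta)\prod_{v\in Q}e_v\Big). \tag{5}
$$

*The data agree.* Observe each main bit passively, and probe the chain bits of $a_i$ and $b_i$ with $\mathcal T_i$.

The resulting instruments are marginally informationally complete. Their effects are products of spanning families. Moreover, a distribution with full support restricts, for each value of the main bit, to a nonzero vector on the chain bit, and Proposition 4 applies to that vector. Each instrument changes the value with probability at most $(1-\lambda)/2$, which is at most $\varepsilon$ for suitable $\lambda$.

By (5), the term involving $\tau$ in any accessible probability is a function of the observed main bits times $\sum\sigma(\xi,\eta)(\xi\eta-\theta)$. It vanishes by (3).

*The interventional distributions differ.* Set every leaving bit in $X$ to $+1$, and let all other loci pass their values unchanged. The distribution of the chain bits does not involve the main bits.

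With $z_A=x_A$, the map $x_A\mapsto e_A$ is triangular and hence bijective. Also,

$$
\prod_{v\in A}e_v=\prod_{v\in A}x_v\prod_{v\in A\setminus Y}x_v=\prod_{y\in Y}x_y .
$$

Equation (5) now gives

$$
\mathbb E\Big[\prod_{y\in Y}x_y\Big]=\tau\,2^{-|A\setminus Q|}\,4^{-r}\big(\mathbb E[\xi\eta]-\theta\big), \tag{6}
$$

where both expectations are taken under the intervention. There are three cases.

- If $X$ meets neither chain, then $\mathbb E[\xi\eta]=2^{-(k+l)}$.
- If $X$ meets exactly one chain, then $\xi$ and $\eta$ are independent and one of them is uniform, so $\mathbb E[\xi\eta]=0$.
- If $X$ meets both chains, then $\mathbb E[\xi\eta]=2^{-j}$. Here $j<k+l$ is the total number of steps after the last member of $X$ on each chain.

Since $0<\theta<2^{-(k+l)}$, the right-hand side of (6) is nonzero in every case. It changes sign with $\tau$, so $P(Y\mid do(X))$ is not identifiable. ∎

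On graphs where the entire comb is universally identifiable, we can also say exactly which instruments identify it.

**Corollary 1.** *Suppose that every district of $V$ is shielded and every observed variable has at least two values. The comb is identifiable if and only if (M1) holds at every locus and (M2) holds at every locus that has a child.*

**Proof.** The proof that (c) implies (b) uses (M2) only at vertices of $N$, and these have children. This gives sufficiency.

Suppose that (M1) fails at $v$. Choose $g\ne0$ orthogonal to all effects at $v$. The effects of an instrument sum to the constant function $1$, so $\sum_xg(x)=0$. Let every mechanism ignore its inputs, and let $K_v$ be the uniform distribution plus or minus $\delta g$, for small $\delta>0$. The two combs differ, but their accessible probabilities agree.

Suppose instead that (M2) fails at a vertex $v$ with a child $b$. Choose $\rho$ with full support and $h\ne0$ orthogonal to all states $\phi\rho$, $\phi\in\Phi_v$. Choose $g\neq0$ on the alphabet of $b$ with sum zero. On $G^+$, set $K_v=\rho$, and let $K_b$ be the uniform distribution plus or minus $\delta\,g(x_b)h(z_v)$. Let all other mechanisms ignore their inputs. Again the combs differ and the accessible probabilities agree, and Proposition 2 completes the proof. ∎

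## 5. Generic Identification

The counterexamples above match the mechanisms to the instruments. We now determine when failures to identify the entire comb are confined to exceptional mechanisms.

Once all alphabets are fixed, the models form a nonempty open subset of an affine space. We call the comb *generically identifiable* if it is identifiable at every model outside the zero set of a polynomial that does not vanish identically on this space. Such a zero set has Lebesgue measure zero. As in Definition 2, competing models may have different latent alphabets.

**Theorem 2.** *For a directed acyclic graph with any set of latent vertices, and strictly positive models on finite alphabets, the following are equivalent:*

- *(a) No directed edge joins two vertices in the same district of $V$.*
- *(b) For all alphabets, the comb is identifiable from perfect passive observation.*
- *(c) For all alphabets and all accessible sets satisfying (M1) and (M2′), the comb is generically identifiable.*

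The equivalence of (a) and (b) is essentially due to Tian and Pearl [2]; the new statement is (c). The device of showing that a minor is nonzero at one parameter value is standard in generic identifiability, as in [15].

**Proof.** Assume (a). Let $T_j$ consist of the first $j$ observed vertices. Let $D_j$ be the district of $T_j$ containing the $j$th vertex, and put $E_j=T_j\setminus D_j$. Then $E_j\subseteq T_{j-1}$. Since $T_j$ is ancestral, (a) gives $\mathrm{pa}(D_j)\subseteq E_j$. By Proposition 1,

$$
W_{T_j}=W_{D_j}(x_{D_j}\mid z_{E_j})\,W_{E_j}.
$$

On functions $h(x_{D_j},z_{E_j})$, define the linear map

$$
\Lambda_jh=\big(\langle\phi,\ h\,W_{E_j}\rangle\big)_{\phi\in\prod_{v\in T_j}\Phi_v}.
$$

The accessible probabilities determine $\Lambda_jW_{D_j}$, and $W_{T_{j-1}}$ determines $\Lambda_j$.

Suppose that all $\Lambda_j$ are injective at a given model, and consider any model with the same accessible probabilities. If the two agree on $W_{T_{j-1}}$, they have the same $\Lambda_j$. They then agree on $W_{D_j}$ and hence on $W_{T_j}$. By induction, their combs are equal.

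For perfect passive observation, $\Lambda_j$ multiplies each entry of $h$ by a positive number. It is always injective, which proves (b).

For (c), choose at each locus a distribution $\rho_v$ witnessing (M2′). Consider a model in which all mechanisms ignore their inputs and $K_v=\rho_v$ for $v\in V$. Such a model exists for any latent alphabets. At this model, $\Lambda_j$ pairs $h$ with the functions

$$
\bigotimes_{v\in D_j}d\phi_v\ \otimes\ \bigotimes_{v\in E_j}\phi_v\rho_v ,
$$

which span. Thus each $\Lambda_j$ has a maximal minor that is nonzero at this model. The entries of $\Lambda_j$ are polynomials in the entries of the mechanisms, so the product of these minors is the required polynomial.

Now suppose that (a) fails. Choose a shortest path $v_0\leftrightarrow\dots\leftrightarrow v_r$ whose endpoints are joined by a directed edge, labeled so that $v_0\to v_r$. By minimality and acyclicity, no vertex of this path is a parent of $v_0$. Make its vertices binary, and give all other observed vertices a single value. We show that the comb is identifiable from perfect passive observation at *no* model. This refutes both (b) and (c).

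Take any model, and abbreviate $x_{v_i},z_{v_i},K_{v_i}$ to $x_i,z_i,K_i$. By Proposition 1(1), $W_{\{v_0\}}$ is a distribution $\rho(x_0)$ independent of $z$.

On $G^+$, place a new uniform bit $u$ on $v_0\leftrightarrow v_1$. For $1\le i<r$, place a new independent uniform $w_i\in\{\pm1\}^2$ on $v_i\leftrightarrow v_{i+1}$. Put

$$
w_0=(u,1),\qquad w_r=\big(1,\ -\delta z_0/\rho(z_0)\big).
$$

Replace $K_0$ by $K_0+\delta x_0u$, and replace $K_i$ by $K_i+\delta x_i\,w_{i-1}\cdot w_i$ for $1\le i\le r$. For small $\delta>0$, this is a strictly positive model on $G^+$.

By Proposition 5, averaging the product of these mechanisms over the new latent variables gives

$$
\prod_{i=0}^rK_i+\delta^{r+1}x_1\cdots x_r\Big(x_0-\frac{z_0K_0}{\rho(z_0)}\Big).
$$

Averaging over the original latent variables shows that the comb has changed by

$$
\delta^{r+1}x_1\cdots x_r\Big(x_0-z_0\frac{\rho(x_0)}{\rho(z_0)}\Big).
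$$

This vanishes when $z_0=x_0$ and is nonzero when $z_0=-x_0$. The passive probabilities $W(x\mid x)$ are therefore unchanged, while the comb is different. Proposition 2 realizes the new comb on $G$. ∎

**Example 4.** The graphs in Examples 1 and 3 satisfy condition (a) of Theorem 2. For any fixed marginally informationally complete instruments, almost every model on either graph has an identifiable comb. The proof recovers it by solving $|V|$ linear systems. Each system is built from quantities already recovered, so its rank can be checked from the exact accessible probabilities.

## 6. Discussion

Theorem 1 answers the question raised in [5] for unconditional interventional distributions, when identification is required for all marginally informationally complete instruments and all strictly positive finite models. In the cases that survive, each relevant district can be reached by a reduction to a Markovian problem. In every other case, suitable instruments conceal the effect.

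Disturbance is essential to this loss. An instrument that never changes a value has diagonal branches. Under (M1), an accessible set of such instruments spans all diagonal matrices, so it is equivalent to perfect passive observation, and the complete theory of [2–4] applies. Theorem 1 shows that an arbitrarily small probability of disturbance can remove that guarantee. Theorem 2 shows that, for the entire comb, the guarantee still holds outside a set of measure zero.

Several questions remain open. We have no complete criterion for the generic identification of an individual effect when the entire comb is not identifiable. Theorem 1 does not decide whether one particular family of instruments identifies an effect whose districts are unshielded. Finally, our results concern exact probabilities, and the number of samples needed near the exceptional set of Theorem 2 remains to be determined.
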